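\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Adversarial Consistency at Small Radii and\\ the Twisting of the Bayes Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data with a density, the usual convex surrogate losses are adversarially consistent exactly when the adversarial Bayes classifier is unique up to degeneracy. Frank, who proved this equivalence, suggested that uniqueness should hold for sufficiently regular data once the perturbation radius is small. We settle this question for $\ell_\infty$ perturbations and smooth, uniformly non-degenerate densities: the statement is true in dimensions one and two, and false in every higher dimension. In our counterexample, uniqueness and consistency fail at \emph{every} small radius. The obstruction is geometric: the Bayes boundary twists around a line parallel to an edge of the cube. When there is no twisting along the faces of the unit ball, we prove uniqueness and consistency for every polyhedral norm in every dimension, with a surrogate risk bound that is uniform in the radius. This covers generic compact Bayes boundaries and all compact convex ones.
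\end{abstract}

\section{Introduction}

Adversarial training minimizes the worst value of a surrogate loss over a ball of radius $\e$ around each data point. The most common ball is that of the $\ell_\infty$ norm, and the loss is almost always convex. The procedure is \emph{consistent} if driving this surrogate risk to its infimum also drives the adversarial classification error to its infimum. No convex loss has this property for all distributions \cite{Meunier}.

Frank \cite{FrankConsistency} identified the distributions for which it holds. Among distributions with a density, they are those whose optimal robust classifier, the \emph{adversarial Bayes classifier}, is unique in a suitable sense. This criterion is hard to use, because beyond one dimension the adversarial Bayes classifier can rarely be computed. Section~4 of \cite{FrankConsistency} therefore asks when well-behaved distributions have a unique adversarial Bayes classifier. It also proposes a natural answer: uniqueness of the ordinary Bayes classifier, together with enough regularity, should suffice when $\e$ is small. If so, inconsistency would be confined to irregular data and large attacks.

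\paragraph{Our Contributions:} For $\ell_\infty$ perturbations and uniformly regular data, we show that the proposed answer is correct if and only if the dimension is at most two. In each dimension $d\geq3$ we construct a single distribution for which uniqueness fails at all small radii. Its densities are positive and smooth, their logarithms have bounded derivatives of every order, and they cross transversally, uniformly along the Bayes boundary. That boundary is shaped like a helicoid.

We then show that some twisting of this kind is necessary for failure. For any polyhedral norm, including $\ell_\infty$ and $\ell_1$, an untwisted Bayes boundary guarantees uniqueness and consistency at small radii. The condition involves only the ordinary Bayes boundary and its normal. Under it, the excess adversarial error of the logistic, exponential and hinge losses is at most a constant times the cube root of the excess surrogate risk, and the constant does not depend on $\e$.

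\paragraph{Paper Outline:} Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} develops a comparison principle, which Section~\ref{sec:positive} uses to prove uniqueness. Section~\ref{sec:negative} gives the counterexample. The appendices contain the deferred proofs.

\section{Related Works}\label{sec:related}

Frank and Niles-Weed proved minimax theorems for adversarial surrogate risks \cite{FNWminimax} and characterized the losses that are consistent for all distributions \cite{FNWconsistency}. Uniqueness up to degeneracy was introduced in \cite{FrankUniqueness}, which decides it for many one-dimensional distributions. Example~4.5 there has a unique Bayes classifier and fails uniqueness at all radii, so some regularity is needed. The surrogate risk bounds of \cite{FrankBounds} for convex losses are expressed through the label noise of an optimal attack, whereas our hypotheses concern the data. Our bound uses the decomposition of a convex surrogate risk into reweighted classification risks, an idea of Li and Telgarsky \cite{LiTelgarsky}.

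Garc\'ia Trillos and Murray \cite{TrillosMurray} construct optimal classifiers for small $\e$ in one dimension. They obtain a Euclidean analogue in higher dimensions, conditional on the existence of a regular geometric flow. For non-degenerate densities, Morris and Murray \cite{MorrisMurray} and Morris, Murray and Stinson \cite{MMS} bound the Hausdorff distance between adversarial and ordinary Bayes classifiers, the latter for every norm. These bounds confine all minimizers to a thin layer but do not decide whether two of them can differ inside it. Our Lemma~\ref{lem:localize} is a qualitative variant of their estimates that also allows lower-dimensional perturbation sets.

The description of a classifier by two sets at distance $2\e$ goes back to the transport duality of \cite{Bhagoji,PydiJog}. Bungert, Garc\'ia Trillos and Murray \cite{Bungert} interpret the adversarial risk through a submodular nonlocal perimeter. Comparison with translates and with barriers is a standard method for perimeter problems, including crystalline ones \cite{CMNP}, and non-uniqueness forced by a symmetry is familiar from the fattening of level sets under curvature flow \cite{EvansSpruck}. We borrow these ideas. To our knowledge, the induction over faces in Section~\ref{sec:positive} and the instability in Section~\ref{sec:negative} are new.

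\section{Notation and Background}\label{sec:background}

\subsection{Adversarial Risks}

The classes $-1$ and $+1$ are described by finite measures $\PP_0$ and $\PP_1$ on $\R^d$ with densities $p_0$ and $p_1$. Perturbations are measured in a norm $\|\cdot\|$ with closed unit ball $B$. We use $|\cdot|$ for Euclidean length and for Lebesgue measure, and $\dist$ is Euclidean distance. The positive constants $c,C$ may change from line to line and never depend on $\e$.

A classifier is the Borel set $A$ on which $+1$ is predicted. With $A^\e=A+\e B$, its errors on the two classes and its adversarial risk are
\[
E_0(A)=\PP_0(A^\e),\qquad E_1(A)=\PP_1\big((A^C)^\e\big),\qquad R^\e(A)=E_0(A)+E_1(A).
\]
Minimizers of $R^\e$ exist \cite[Theorem~1]{FNWconsistency} and are called adversarial Bayes classifiers. We also use the reweighted risks $R^\e_t=e^tE_0+E_1$, which are the adversarial risks of $(e^t\PP_0,\PP_1)$. For a Borel function $f:\R^d\to\R$, put $R^\e(f)=R^\e(\{f>0\})$ and
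\[
R^\e_\phi(f)=\int\sup_{\|y-x\|\leq\e}\phi(f(y))\,d\PP_1(x)+\int\sup_{\|y-x\|\leq\e}\phi(-f(y))\,d\PP_0(x).
\]
All losses in this paper satisfy the following.

\begin{assumption}\label{as:loss}
The loss $\phi:\R\to\R$ is convex and non-increasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\phi'(0)<0$.
\end{assumption}

\subsection{Consistency and Uniqueness}

The loss $\phi$ is \emph{adversarially consistent} for $\PP_0,\PP_1$ at radius $\e$ if every minimizing sequence of $R^\e_\phi$ minimizes $R^\e$. The adversarial Bayes classifier is \emph{unique up to degeneracy} if, for any two minimizers $A_1,A_2$ of $R^\e$, every Borel set between $A_1\cap A_2$ and $A_1\cup A_2$ is a minimizer too.

\begin{theorem}[{\cite[Theorem~2]{FrankConsistency}, \cite[Theorem~3.4]{FrankUniqueness}}]\label{thm:frank}
If $\PP_0,\PP_1$ have densities and $\e>0$, the following are equivalent:
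\begin{enumerate}[label=\Alph*)]
\item $\phi$ is adversarially consistent;
\item the adversarial Bayes classifier is unique up to degeneracy;
\item $E_0$ takes the same value on all adversarial Bayes classifiers.
\end{enumerate}
\end{theorem}

\subsection{Regular Distributions}

Write $\ell=\log(p_1/p_0)$ and $\Sigma=\{\ell=0\}$ for the log-likelihood ratio and the Bayes boundary. The question in \cite{FrankConsistency} does not specify a notion of regularity. We ask for infinite smoothness and uniform transversality near $\Sigma$, and for a uniform margin away from it.

\begin{definition}\label{def:regular}
A distribution is \emph{regular} if $p_0,p_1$ are positive and continuous, and
\begin{enumerate}[label=(\roman*)]
\item on some tube $\{\dist(\cdot,\Sigma)<r_0\}$, the functions $\log p_0,\log p_1$ are smooth with bounded derivatives of each positive order, and $|\nabla\ell|$ is bounded away from zero;
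\item for each $r>0$ there is $c>0$ such that $|\log p_1(y)-\log p_0(x)|\geq c$ whenever $\dist(x,\Sigma)\geq r$ and $|x-y|\leq c$.
\end{enumerate}
\end{definition}

A regular distribution has a unique Bayes classifier up to null sets. On the tube we write $n=\nabla\ell/|\nabla\ell|$. A sufficient condition for regularity is that
\begin{equation}\label{eq:global}
\log p_0,\ \log p_1\text{ have bounded derivatives of each positive order on }\R^d,\qquad \inf_{\R^d}\big(|\ell|+|\nabla\ell|\big)>0.
\end{equation}
Indeed, (i) is then immediate. Following gradient lines of $\ell$ gives $|\ell|\geq c\min(1,\dist(\cdot,\Sigma))$, which implies (ii). Two centered isotropic gaussians with equal weights and different variances are regular as well.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the norm be $\ell_\infty$. The following statement is true if and only if $d\leq2$: for every regular distribution on $\R^d$ and all sufficiently small $\e>0$, the adversarial Bayes classifier is unique up to degeneracy and $\phi$ is adversarially consistent.
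\end{theorem}

Each direction holds in a stronger form. We begin with the negative one.

\begin{theorem}\label{thm:negative}
Let $d\geq3$ and let the norm be $\ell_\infty$. There are a distribution satisfying \eqref{eq:global} and an $\e_0>0$ such that, for every $\e\in(0,\e_0)$, the adversarial Bayes classifier is not unique up to degeneracy. At these radii, no loss satisfying Assumption~\ref{as:loss} is adversarially consistent.
\end{theorem}

In this example $\Sigma$ contains a coordinate axis, and the normal $n$ rotates as one moves along it. The next definition excludes such behavior. Suppose that $B$ is a polytope. For a nonempty face $G$ of $B$, let $H_G$ be the linear span of $G-G$, and let $\pi_G$ be the orthogonal projection onto $H_G$.

\begin{definition}\label{def:untwisted}
The boundary $\Sigma$ is \emph{untwisted} if for every proper face $G$ and every $\kappa>0$ there is $a\in(0,r_0)$ with the following property. The normal $n$ varies by at most $\kappa$ along any path that lies both in a translate of $H_G$ and in the set $\{\dist(\cdot,\Sigma)+|\pi_Gn|<a\}$.
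\end{definition}

\begin{proposition}\label{prop:untwisted}
For a regular distribution and a polyhedral norm, $\Sigma$ is untwisted in each of these cases:
\begin{enumerate}[label=\alph*)]
\item $d\leq2$;
\item $\Sigma$ is the boundary of a compact convex set;
\item $d=3$ and $\Sigma$ is compact and contains no line segment, for example a compact real-analytic surface.
\end{enumerate}
Moreover, compact boundaries are generically untwisted. Precisely, let $\Sigma$ be compact and let $\chi\in C_c^\infty(\R^d)$ equal $1$ near $\Sigma$. Then $(p_0,e^{\chi q}p_1)$ is regular with untwisted boundary for almost every sufficiently small polynomial $q$ of degree at most $2d+1$.
\end{proposition}

The proof is in Appendix~\ref{app:untwisted}.

\begin{theorem}\label{thm:positive}
Let the norm be polyhedral, and let the distribution be regular with untwisted boundary. There are $\e_0,t_0,C>0$ such that, for $0<\e<\e_0$ and $|t|,|t'|\leq t_0$, any minimizers $A$ of $R^\e_t$ and $A'$ of $R^\e_{t'}$ satisfy
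\begin{equation}\label{eq:stable}
|E_0(A)-E_0(A')|\leq C|t-t'|.
\end{equation}
In particular, for $0<\e<\e_0$ the adversarial Bayes classifier is unique up to degeneracy, and every loss satisfying Assumption~\ref{as:loss} is adversarially consistent.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:negative}, Theorem~\ref{thm:positive} and Proposition~\ref{prop:untwisted}a). The estimate \eqref{eq:stable} also gives a rate, proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:positive}, suppose that $\phi$ has a Lipschitz derivative near $0$. There is a constant $C$ such that, for all $\e\in(0,\e_0)$ and all Borel $f$,
\[
R^\e(f)-\inf R^\e\leq C\big(R^\e_\phi(f)-\inf R^\e_\phi\big)^{1/3}.
\]
\end{theorem}

\section{Preliminary Results}\label{sec:prelim}

\subsection{Separated Pairs}

We will weaken the adversary by restricting it to one face of $B$. For this purpose it is convenient to describe a classifier by the two sets on which it is robustly correct. In this section and the next, such sets are Lebesgue measurable and are identified up to null sets.

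Fix a nonempty compact convex set $G\subset B$ and let $K=2\e G$. A pair $(U,V)$ is \emph{$G$-separated} if $U\cap(V+k)$ is null for every $k\in K$. For an open set $N$, let $N^-=\{x:x+2\e B\subset N\}$. \emph{Weights} on $N$ are a pair $p=(p_0,p_1)$ of positive, continuous, integrable functions on $N$. The \emph{value} of a pair of subsets of $N$ is $\int_Up_1+\int_Vp_0$. Such a pair is \emph{$G$-optimal in $N$} if it is $G$-separated and no $G$-separated pair agreeing with it outside $N^-$ has a larger value. We use three elementary facts.

First, the restriction of a $G$-optimal pair to a smaller open set $N'$ is $G$-optimal there. This is because a change inside $(N')^-$ interacts only with points of $N'$.

Second, $G$-optimal pairs exist. By weak-$*$ compactness, $\int up_1+\int vp_0$ attains its maximum over functions $0\leq u,v\leq\one_N$ with $u(\cdot+k)+v\leq1$ a.e.\ for each $k\in K$. The pairs $(\{u>\theta\},\{v>1-\theta\})$, $\theta\in(0,1)$, are separated, and their values average to this maximum.

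Third, the \emph{safe pair} of a classifier $A$, given by
\[
U=\R^d\setminus(A^C)^\e,\qquad V=\R^d\setminus A^\e,
\]
is $B$-optimal in $\R^d$ whenever $A$ minimizes $R^\e$. It is separated, because the midpoint of two points within $2\e$ of each other cannot lie in both $A$ and $A^C$. Its value is the total mass minus $R^\e(A)$. Conversely, let $(U,V)$ be any $B$-separated pair. Every density point of $U$ is more than $2\e$ from every density point of $V$ in the norm $\|\cdot\|$. Choose a $\sigma$-compact set $U_0$ of density points of $U$ that has full measure in $U$. Then the safe pair of $U_0+\e B$ contains $(U,V)$, so no separated pair is better than the best safe pair.

\subsection{Comparing Optimal Pairs}

We write $(U,V)\preceq(U',V')$ on a set if $U\subset U'$ and $V'\subset V$ there. For weights on $N$, we write $p\prec p'$ if
\[
\frac{p_1'(y)}{p_1(y)}>\frac{p_0'(x)}{p_0(x)}\qquad\text{for all }x,y\in N\text{ with }\|x-y\|\leq2\e.
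\]
This relation constrains only ratios. It can therefore hold between a distribution and its translate even when neither density is monotone.

\begin{lemma}\label{lem:compare}
Let $(U,V)$ and $(U',V')$ be $G$-optimal in $N$ for weights $p\prec p'$, and put $W_1=U\setminus U'$ and $W_0=V'\setminus V$. Let $S_i\subset W_i\cap N^-$ be measurable sets such that $(S_1,W_0\setminus S_0)$ and $(W_1\setminus S_1,S_0)$ are $G$-separated. Then $S_0$ and $S_1$ are null.
\end{lemma}

\begin{proof}
The pair $(U\setminus S_1,V\cup S_0)$ is separated, since $U\setminus S_1\subset U'\cup(W_1\setminus S_1)$ and $S_0\subset V'$. Optimality of $(U,V)$ gives $\int_{S_0}p_0\leq\int_{S_1}p_1$.

Let $\alpha=p_1/p_1'$, and for $x\in N^-$ let $\beta(x)=\max_{k\in K}\alpha(x+k)$. Then $\beta<p_0/p_0'$. For each $\theta>0$ the pair
\[
\big(U'\cup(S_1\cap\{\alpha>\theta\}),\ V'\setminus(S_0\cap\{\beta>\theta\})\big)
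\]
is separated. Indeed, fix $k\in K$. Almost every $x\in V'$ with $x+k\in S_1\cap\{\alpha>\theta\}$ lies outside $V$, hence in $W_0$, hence in $S_0$, and it has $\beta(x)>\theta$. Optimality of $(U',V')$ gives $\int_{S_1\cap\{\alpha>\theta\}}p_1'\leq\int_{S_0\cap\{\beta>\theta\}}p_0'$. Integrating over $\theta$,
\[
\int_{S_0}p_0\leq\int_{S_1}p_1\leq\int_{S_0}\beta p_0'.
\]
As $\beta p_0'<p_0$, the set $S_0$ is null, and then so is $S_1$.
\end{proof}

Where one class clearly dominates, optimal pairs are trivial.

\begin{lemma}\label{lem:localize}
Given $G$, $\theta>1$ and $s>0$, the following holds for all sufficiently small $\e$. Let $(U,V)$ be $G$-optimal in a Euclidean ball $N$ of radius $s$, for weights with $\inf_Np_1\geq\theta\sup_Np_0$. Then the concentric ball of radius $s/4$ is contained in $U$ and disjoint from $V$. The same holds with the classes exchanged.
\end{lemma}

See Appendix~\ref{app:localize} for the proof.

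\section{An Untwisted Boundary implies Consistency}\label{sec:positive}

Lemma~\ref{lem:compare} orders two pairs inside a region once they are ordered near its edge. The main step is to remove this boundary condition, at the cost of shrinking the region. We can then compare an optimal pair with small translates of another, choosing the direction of translation separately in each region.

We work under the hypotheses of Theorem~\ref{thm:positive}, and $p$ now denotes the densities of the data. For a unit vector $\nu$, let $F(\nu)$ be the face of $B$ on which $\xi\mapsto\nu\cdot\xi$ is maximal. Note that $F(\nu')\subset F(\nu)$ for all $\nu'$ near $\nu$. For $0<r<r_0/2$, define the open and possibly unbounded set
\[
N(\nu,r)=\{x:\dist(x,\Sigma)+|n(x)-\nu|<r\}.
\]
Since $n$ has bounded derivative, $N(\nu,r')$ is at a positive distance from the complement of $N(\nu,r)$ when $r'<r$. Weights $p'$ are \emph{$\eta$-close} on a set if the functions $\log(p_i'/p_i)$ have $C^1$ norm at most $\eta$ there.

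\begin{proposition}\label{prop:local}
Let $G$ be a face of $B$, possibly $B$ itself, and let $F(\nu)\subset G$. For each $r$ there are $r',\eta>0$ with the following property. Let $\e<\eta$, let $p'\prec p''$ be $\eta$-close weights on $N(\nu,r)$, and let $(U',V')$ and $(U'',V'')$ be $G$-optimal in $N(\nu,r)$ for $p'$ and $p''$ respectively. Then $(U',V')\preceq(U'',V'')$ on $N(\nu,r')$.
\end{proposition}

\begin{proof}
We are free to decrease $r$. We start with a covering observation. Let $r_1<r$ and $a>0$, and suppose the proposition is known for $(G,\nu')$ for all $\nu'$ in a compact set $\cK$ of unit vectors within $r_1$ of $\nu$. Then, for small $\eta$, pairs as in the statement are ordered on
\begin{equation}\label{eq:cover}
\{x\in N(\nu,r_1):\ n(x)\in\cK\ \text{ or }\ \dist(x,\Sigma)\geq a\}.
\end{equation}
To see this, apply the proposition in each $N(\nu',r-r_1)\subset N(\nu,r)$, obtaining a radius $r'(\nu')$. Cover $\cK$ by finitely many balls with centers $\nu'$ and radii $r'(\nu')/2$. This orders the pairs at all points with $n(x)\in\cK$ that are within some fixed distance of $\Sigma$. The other points of \eqref{eq:cover} are bounded away from $\Sigma$. Near them the two pairs coincide, by Definition~\ref{def:regular}(ii) and Lemma~\ref{lem:localize} on balls of a fixed radius.

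We now use induction on $\dim G$. For each $G$, we first treat all $\nu$ with $F(\nu)\neq G$, and then those with $F(\nu)=G$. When $G$ is a vertex, only the second case occurs, and the set $\cK$ used there is empty.

\medskip\noindent\emph{Case 1: $F=F(\nu)$ is a proper face of $G$.}
Fix $\xi\in F$, and let $\Gamma$ be the convex cone generated by the vectors $\xi-v$, where $v$ ranges over the vertices of $B$ outside $F$. Each generator has positive inner product with $\nu$. Decrease $r$ so that $F(\nu')\subset F$ whenever $|\nu'-\nu|\leq r$, and so that $h\cdot\nabla\ell\geq c|h|$ on $N(\nu,r)$ for all $h\in\Gamma$. Put $N_j=N(\nu,jr/5)$ for $j=1,\dots,5$.

We claim that, for some $\eta_1>0$ and all small $\e$,
\begin{equation}\label{eq:upgrade}
\text{a pair that is $F$-optimal in $N_5$ for $\eta_1$-close weights is $G$-optimal in $N_3$.}
\end{equation}
Let $(U,V)$ be such a pair, with weights $\tilde p$, and let $h\in\Gamma$ with $0<\|h\|\leq4\e$. The pair $(U-h,V-h)$ is $F$-optimal in $N_4$ for the weights $\tilde p(\cdot+h)$, which are $(\eta_1+C\e)$-close there. For $x,y\in N_5$ with $\|x-y\|\leq2\e$,
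\[
h\cdot\nabla\log\tilde p_1(y)-h\cdot\nabla\log\tilde p_0(x)\geq(c-C\eta_1-C\e)|h|>0.
\]
Integrating along two parallel segments shows that $\tilde p\prec\tilde p(\cdot+h)$ on $N_4$. The induction hypothesis for $F$ and the covering observation give $(U\cap N_3)+h\subset U$.

Now take any $k\in2\e B$. Write $k/2\e$ as a convex combination of vertices, and replace those outside $F$ by $\xi$. This produces $h\in\Gamma$ with $k+h\in2\e F$, and hence $\|h\|\leq4\e$. The set $U\cap N_3\cap(V+k)$, translated by $h$, lies in the null set $U\cap(V+k+h)$. So the restriction of $(U,V)$ to $N_3$ is $G$-separated. Every $G$-separated competitor is $F$-separated, and \eqref{eq:upgrade} follows.

Next we place two barriers between the given pairs. Choose a smooth $\chi:N_5\to[0,1]$ with bounded gradient that equals $0$ on $N_1$ and $1$ outside $N_2$. Fix $\tau>0$ with $\tau\|\chi\|_{C^1}\leq\eta_1/2$, and require $\eta\leq\min(\eta_1/2,\tau/20)$. With $p_i^{(\theta)}=(p_i')^{1-\theta}(p_i'')^\theta$, set
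\[
p^+=\big(p_0^{(1/3)},\,e^{\tau\chi}p_1^{(1/3)}\big),\qquad p^-=\big(p_0^{(2/3)},\,e^{-\tau\chi}p_1^{(2/3)}\big).
\]
These weights are $\eta_1$-close, and $p'\prec p^+$ and $p^-\prec p''$ on $N_5$. On $N_1$ they are $\eta$-close and satisfy $p^+\prec p^-$. Let $(U^\pm,V^\pm)$ be $F$-optimal in $N_5$ for $p^\pm$. By \eqref{eq:upgrade}, both pairs are $G$-optimal in $N_3$.

Each $x\in\partial N_3$ is the center of a ball of fixed radius in $N_4\setminus N_2$ on which $\log p_0$ and $\log p_1$ oscillate by less than $\tau/20$. If $\ell(x)\leq-\tau/2$, Lemma~\ref{lem:localize} shows that $U'$ is empty and $V'$ is everything near $x$. If $\ell(x)>-\tau/2$, it shows that $U^+$ is everything and $V^+$ is empty near $x$. In both cases $(U',V')\preceq(U^+,V^+)$ on a ball of fixed radius about $x$. For small $\e$, the parts of $U'\setminus U^+$ and $V^+\setminus V'$ in $N_3$ therefore lie in $N_3^-$. Lemma~\ref{lem:compare} in $N_3$, with $S_i=W_i$, gives $(U',V')\preceq(U^+,V^+)$ on $N_3$. In the same way, $(U^-,V^-)\preceq(U'',V'')$ on $N_3$.

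Finally, the induction hypothesis for $(F,\nu)$, applied in $N_1$, gives $(U^+,V^+)\preceq(U^-,V^-)$ on some $N(\nu,r')$. The three relations together prove Case~1.

\medskip\noindent\emph{Case 2: $F(\nu)=G$.}
Here $G$ is a proper face and $\pi_G\nu=0$. Decrease $r$ so that $F(\nu')\subset G$ whenever $|\nu'-\nu|\leq r$. Let $a\leq r/8$ be given by Definition~\ref{def:untwisted} with $\kappa=r/4$, and put
\[
Y=\{\dist(\cdot,\Sigma)+|\pi_Gn|<a\}\supset N(\nu,a).
\]
Let $D$ consist of the points that can be reached from $N(\nu,a)$ by a path lying in $Y$ and in a translate of $H_G$. The set $D$ is open, because such a path can be translated slightly. Since $\Sigma$ is untwisted, $D\subset N(\nu,r/2)$.

Every unit vector in $\cK=\{\nu':|\nu'-\nu|\leq3r/4,\ |\pi_G\nu'|\geq a/4\}$ falls under Case~1. By the covering observation, the two pairs are ordered on
\[
Y'=\{x\in N(\nu,3r/4):\dist(x,\Sigma)+|\pi_Gn(x)|\geq a/2\}.
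\]
Fix $\xi\in G$. With $W_1=U'\setminus U''$ and $W_0=V''\setminus V'$, take $S_0=W_0\cap D$ and $S_1=W_1\cap(D+2\e\xi)$. Let $k\in2\e G$, and suppose that exactly one of the points $x$ and $x+k-2\e\xi$ lies in $D$. The segment between them is parallel to $H_G$, so it must leave $Y$. Its length is $O(\e)$, so $x\in Y'$, where $W_0$ is null. This verifies both separation hypotheses of Lemma~\ref{lem:compare}. Hence the pairs are ordered on $D\cap(D+2\e\xi)$, which contains $N(\nu,a/2)$ for small $\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $(U,V)$ and $(U',V')$ be the safe pairs of $A$ and $A'$. They are $B$-optimal for $(e^tp_0,p_1)$ and $(e^{t'}p_0,p_1)$. Fix a unit vector $\nu$, and choose $r$ so that $\nu\cdot\nabla\ell\geq c$ on $N(\nu,2r)$. For small $\e$ and all small $\delta>C|t-t'|$, integration along segments gives
\[
(e^tp_0,p_1)\prec\big(e^{t'}p_0(\cdot+\delta\nu),\,p_1(\cdot+\delta\nu)\big)\quad\text{on }N(\nu,r).
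\]
If $\e$, $t_0$ and $\delta$ are below fixed thresholds, Proposition~\ref{prop:local} with $G=B$ yields $V'-\delta\nu\subset V$ on $N(\nu,r')$. Comparing $(U',V')$ with its own translate also yields $V'-\delta\nu\subset V'$ there. Let $0\leq\psi\leq1$ be a Lipschitz function that is supported in $N(\nu,r')$ and equals $1$ on $N(\nu,r'/2)$. Then
\[
\int_{V'\setminus V}\psi p_0\leq\int\psi p_0\,(\one_{V'}-\one_{V'-\delta\nu})\leq\delta\,\|\nabla(\psi p_0)\|_{L^1}\leq C\delta,
\]
because $|\nabla p_0|\leq Cp_0$ on the tube. Let $\delta$ decrease to $C|t-t'|$.

The unit sphere is compact, so finitely many of the sets $N(\nu,r'/2)$ cover a tube of fixed width about $\Sigma$. Outside this tube, $V=V'$ for small $\e$ and $t_0$, by Definition~\ref{def:regular}(ii) and Lemma~\ref{lem:localize}. Thus $\PP_0(V'\setminus V)\leq C|t-t'|$. Exchanging $A$ and $A'$ proves \eqref{eq:stable}. The remaining assertions follow from the case $t=t'=0$ and Theorem~\ref{thm:frank}.
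\end{proof}

\section{Twisting Can Destroy Consistency}\label{sec:negative}

The counterexample has a symmetry that exchanges the classes and fixes the vertical axis. If uniqueness held, some optimal classifier would have the whole axis in its boundary. The best such classifiers follow the helicoid, so they change label twice per turn on each nearby vertical line. Each change loses mass of order $\e$. Giving one label to a column of width $\delta$ around the axis saves an amount of order $\e\delta^2$ per turn. Against a cube, the horizontal slices can be adjusted to contain this column at a smaller cost. We now make this precise.

\subsection{The Distribution}

Write points of $\R^3$ as $(x,z)$ with $x\in\R^2$. Set
\[
u_j=\tanh(x_j/2),\qquad b(x)=\tfrac14(1-u_1^2)(1-u_2^2),\qquad\text{so that}\quad b\,dx=du,\quad\nabla b=-bu.
\]
Fix $m=10^{-3}$, $L=10^5$ and $\gamma=10^{-9}$. Choose a smooth odd function $\alpha:\R\to\R$ such that
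\[
\alpha(2L-z)=\alpha(z),\qquad\alpha'>0\text{ on }(-L,L),\qquad\alpha(z)=z/2\text{ near }0,\qquad m/2\leq\alpha(1)<\alpha(L)\leq m.
\]
Let $a(z)=(\alpha(z+L),\alpha(z))$. If $\Theta$ is the counterclockwise quarter turn, then $a(z+L)=\Theta a(z)$. Also $a_1a_2'-a_2a_1'>0$ everywhere.

Let $\omega:\R\to[0,1]$ be smooth, $L$-periodic, not identically zero, and zero within distance $1$ of $L\Z$. Put $\beta(z)=-\gamma\sgn(z)\omega(z)$, and let $g>0$ solve $g'=\beta g$. Then $g$ is integrable and $S=\sum_{k\in\Z}g(kL)$ is finite. The densities are
\begin{equation}\label{eq:example}
p_1(x,z)=g(z)b(x)\big(1+u\cdot a(z)\big),\qquad p_0(x,z)=g(z)b(x)\big(1-u\cdot a(z)\big),
\end{equation}
with $g$ scaled to make the total mass $1$.

The functions $\log p_i$ have bounded derivatives of each positive order. Since $a$ and $a'$ are periodic and linearly independent,
\begin{equation}\label{eq:rotation}
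|u\cdot a|+|u\cdot a'|\geq c|u|.
\end{equation}
Thus $|\ell|+|\partial_z\ell|\geq c|u|$, while $|\nabla_x\ell|\geq c$ when $|u|\leq1/2$. So \eqref{eq:global} holds.

\subsection{Reduction to Vertical Lines}

From now on $\e$ is small. Call $[kL,(k+1)L)$ \emph{phase $k$}. In its interior, $a(z)$ has the sign vector $s_k=\Theta^k(1,1)$. Put $s(z)=s_k$ on phase $k$, and let $Q_k$ be the open quadrant containing $s_k$. Write $x\leq_kx'$ if $x'-x\in\overline{Q_k}$. A subset of the plane is \emph{$k$-increasing} if it is upward closed for this order. Define the horizontally shifted densities
\[
q_1(x,z)=p_1(x+\e s(z),z),\qquad q_0(x,z)=p_0(x-\e s(z),z)=q_1(-x,z).
\]
For a set $A\subset\R^3$, let $\val_x(A)$ be its robust accuracy on the vertical line through $x$, computed with these densities:
\[
\val_x(A)=\int_{\{z:\,\{x\}\times[z-\e,z+\e]\subset A\}}q_1(x,z)\,dz+\int_{\{z:\,\{x\}\times[z-\e,z+\e]\subset A^C\}}q_0(x,z)\,dz.
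\]
The true robust accuracy of a classifier is $\Acc(A)=1-R^\e(A)$.

We next define a reference set that follows the helicoid. Let $\tilde a_j=\sgn(a_j)(|a_j|-\e)_+$. This soft thresholding also appears for gaussians under $\ell_\infty$ attacks \cite{Dobriban}. Put
\[
\Phi(x,z)=u\cdot\tilde a(z)+\e\beta(z),\qquad\Psi(x,z)=\int_0^zg(z')\Phi(x,z')\,dz'.
\]
For $x\in Q_{k+1}$, let $\zeta_k(x)$ be the smallest minimizer of $\Psi(x,\cdot)$ on $[kL+2\e,(k+1)L-2\e]$. This function is lower semicontinuous. If $x\leq_kx'$, then $\Psi(x',\cdot)-\Psi(x,\cdot)$ is non-decreasing on phase $k$. Hence
\begin{equation}\label{eq:zeta}
\zeta_k(x')\leq\zeta_k(x)\qquad\text{for }x\leq_kx'\text{ in }Q_{k+1}.
\end{equation}
The reference set $A^\circ$ has, at a height $z$ in phase $k$, the slice
\[
A^\circ_z=Q_k\cup\{x\in Q_{k+1}:\zeta_k(x)<z\}\cup\{x\in Q_{k-1}:\zeta_k(-x)>z\}.
\]
Let $\cJ=\int\val_x(A^\circ)\,dx$. Call a classifier \emph{pinned} if both it and its complement contain a dense subset of the axis $\{x=0\}$. Appendix~\ref{app:example} proves the following two estimates.

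\begin{lemma}\label{lem:upper}
For all small $\e$, every pinned classifier $A$ satisfies $\Acc(A)\leq\cJ+C\e^4$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For all small $\e$, some classifier $A^*$ satisfies $\Acc(A^*)\geq\cJ+\frac14S\e^{7/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
First let $d=3$, and let $A$ be an adversarial Bayes classifier for \eqref{eq:example}. Since $p_0(x,z)=p_1(-x,z)$, the set $A'=\{(x,z):(-x,z)\notin A\}$ is one as well. The axis lies in $A\cup A'$ and misses $A\cap A'$. If uniqueness up to degeneracy held, we could change $A$ on the axis in any Borel way and keep a minimizer. Including exactly the points with rational height would give a pinned minimizer. For all small $\e$, this contradicts Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

For $d>3$, multiply both densities by a product of $d-3$ logistic densities in the new variables. Condition \eqref{eq:global} still holds. The risk of any classifier is at least the average of the three-dimensional risks of its slices, with equality for cylinders $A\times\R^{d-3}$. So cylinders over minimizers are minimizers. By Theorem~\ref{thm:frank} in $\R^3$, two of them have different values of $E_0$. Theorem~\ref{thm:frank} now gives non-uniqueness and inconsistency in every dimension $d\geq3$.
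\end{proof}

\section{Conclusion}

Smoothness, transversality and a small radius do not make convex $\ell_\infty$ adversarial training consistent in dimension three or more. They do suffice for every polyhedral norm once the Bayes boundary is untwisted, which is automatic in the plane and generic for compact boundaries. The counterexample concerns exact consistency: the gap that our proof exhibits is only of order $\e^{7/2}$. Its boundary is unbounded, as the symmetry requires, and we do not know whether a compact boundary can fail at every small radius. It also remains open to decide which twisted boundaries fail, and to estimate the threshold $\e_0$ of Theorem~\ref{thm:positive} in high dimension.

\appendix

\section{Untwisted Boundaries--- Proof of Proposition~\ref{prop:untwisted}}\label{app:untwisted}

If $H_G=\{0\}$, the paths in Definition~\ref{def:untwisted} are constant. If $H_G$ is a hyperplane, then $|\pi_Gn|<a$ places $n$ within $2a$ of one of its two unit normals, and for small $a$ a path cannot pass from one to the other. This proves a).

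Now let $\Sigma$ be compact, and suppose that the definition fails for some $G$ and $\kappa$. Take offending paths with $a\to0$, and pass to a Hausdorff limit of their images. The limit is a compact connected set $Z\subset\Sigma$ in a translate $\Pi$ of $H_G$. The plane $\Pi$ is tangent to $\Sigma$ at every point of $Z$, and $n$ is not constant on $Z$. In particular, $Z$ is infinite.

In case b), $\Pi$ lies in the supporting hyperplane at one point of $Z$. That hyperplane then supports the convex set at every point of $Z$, so $n$ is constant on $Z$, a contradiction. In case c), only $\dim H_G=1$ remains to be considered, and then $Z$ is a segment. A closed real-analytic surface that contains a segment contains the whole line, so it is not compact.

For the last assertion, a small $q$ gives a regular distribution whose boundary is compact and lies in an open set where $\chi=1$ and $\ell$ is smooth. Let $k=\dim H_G\geq1$. The configurations of $d+1$ distinct points of this open set in a common translate of $H_G$ form a manifold of dimension $d-k+(d+1)k$. Requiring $\ell+q$ and $\pi_G\nabla(\ell+q)$ to vanish at these points imposes $(d+1)(k+1)$ affine conditions on $q$. They are independent, by Hermite interpolation in degree $2d+1$. The pairs of a configuration and a polynomial satisfying them therefore form a manifold whose dimension is $k+1$ less than that of the space of polynomials. Its projection to that space is null. For almost every $q$, no translate of $H_G$ has more than $d$ points of tangency, and so $Z$ cannot exist. \qed

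\section{Optimal Pairs Away from the Boundary--- Proof of Lemma~\ref{lem:localize}}\label{app:localize}

Suppose that $V$ has positive measure in the concentric ball of radius $s/2$. Choose a compact set $Z$ of density points of $V$ in that ball with $|Z|>0$. No point of $Z+K$ is a density point of $U$, so $U\cap(Z+K)$ is null. Fix $k_0\in K$ and set
\[
Z_j=Z+K+j(k_0-K),\qquad m_j=|Z_j\setminus U|.
\]
Then $m_0=|Z+K|>0$. As long as $Z_j$ and $Z_j-K$ lie in $N^-$, comparison with the separated pair $(U\cup Z_j,V\setminus(Z_j-K))$ gives $\theta m_j\leq|V\cap(Z_j-K)|$. The last set, translated by $k_0$, misses $U$ by separation and lies in $Z_{j+1}$ by convexity of $K$. Hence $m_{j+1}\geq\theta m_j$.

On the other hand, $K+j(k_0-K)$ is covered by $C(j+1)^d$ translates of $K$, where $C$ depends only on $G$. Thus $m_j\leq C(j+1)^dm_0$. Fix $j$ with $\theta^j>C(j+1)^d$. For small $\e$, the first $j$ steps all take place in $N^-$, and we have a contradiction.

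So $V$ is null in the ball of radius $s/2$. The ball of radius $s/4$ can then be added to $U$ without violating separation, and by optimality it is already contained in $U$. To exchange the classes, replace $G$ by $-G$. \qed

\section{The Surrogate Risk Bound--- Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $w$ be minus the right derivative of $\phi$. It is non-negative and non-increasing, and $\phi(y)=\int_y^\infty w$. By Tonelli's theorem,
\begin{equation}\label{eq:layers}
R^\e_\phi(f)=\int_\R\Big[w(s)E_1(\{f>s\})+w(-s)E_0(\{f>s\})\Big]\,ds.
\end{equation}
We use the minimax theorem of \cite[Theorem~6]{FNWminimax}, in the real-valued form given by \cite[Lemma~8]{FNWconsistency}. It provides measures $\PP_i^*$ within Wasserstein-$\infty$ distance $\e$ of $\PP_i$ such that, with $\PP^*=\PP_0^*+\PP_1^*$ and $\eta^*=d\PP_1^*/d\PP^*$,
\[
\inf R^\e_\phi=\int\inf_y\big[\eta^*\phi(y)+(1-\eta^*)\phi(-y)\big]\,d\PP^*.
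\]
Since $\eta^*w(s)-(1-\eta^*)w(-s)$ is non-increasing in $s$, the integrand equals $\int\min\big(\eta^*w(s),(1-\eta^*)w(-s)\big)\,ds$. Also $\PP_1^*(A^C)\leq E_1(A)$ and $\PP_0^*(A)\leq E_0(A)$ for every $A$. Therefore
\begin{equation}\label{eq:layersmin}
\inf R^\e_\phi\leq\int_\R\inf_A\big[w(s)E_1(A)+w(-s)E_0(A)\big]\,ds.
\end{equation}

Let $\Delta=R^\e_\phi(f)-\inf R^\e_\phi$ and $D_t(A)=R^\e_t(A)-\inf R^\e_t$. Near $s=0$, the function $w$ is bounded below and $t(s)=\log(w(-s)/w(s))$ satisfies $|t(s)|\leq C|s|$. Subtract \eqref{eq:layersmin} from \eqref{eq:layers} and keep only the levels in $(-r,r)$. For every $r$ below a fixed threshold, this gives an $s\in(0,r)$ with
\begin{equation}\label{eq:goodlevel}
D_{t(s)}(\{f>s\})+D_{t(-s)}(\{f>-s\})\leq C\Delta/r.
\end{equation}

Let $A_t$ denote a minimizer of $R^\e_t$. For any $A$, $t$ and $t'$,
\[
(e^t-e^{t'})\big(E_0(A)-E_0(A_{t'})\big)=\big[R^\e_t(A)-R^\e_t(A_{t'})\big]-D_{t'}(A)\leq D_t(A).
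\]
Taking $t'=t\pm r$ and using \eqref{eq:stable}, we get $|E_0(A)-E_0(A_0)|\leq C(|t|+r+D_t(A)/r)$ for small $t$ and $r$. By \eqref{eq:goodlevel}, both $E_0(\{f>s\})$ and $E_0(\{f>-s\})$ are within $C(r+\Delta/r^2)$ of $E_0(A_0)$. Moreover, $R^\e(A)-\inf R^\e\leq D_t(A)+C|t|$. Consequently,
\[
R^\e(f)\leq R^\e(\{f>s\})+E_0(\{f>-s\})-E_0(\{f>s\})\leq\inf R^\e+C(r+\Delta/r^2).
\]
Take $r=\Delta^{1/3}$, or let $r\to0$ if $\Delta=0$. If $\Delta^{1/3}$ is not below the threshold, the claim holds because $R^\e$ is bounded by the total mass. \qed

\section{Estimates for the Helicoid--- Proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower}}\label{app:example}

The map $(x,z)\mapsto(\Theta x,z+L)$ carries the construction in one phase to that in the next, except that $g$ is replaced by a translate. We use only that $|\beta|\leq\gamma$, that $\beta'$ is bounded, and that $\beta=0$ within distance $1$ of $L\Z$. These properties hold for all such translates. We may therefore do each computation for $k=0$ with $g(0)=1$, and then multiply by $g(kL)$ and sum. With this normalization, for $|z|\leq2L$,
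\begin{equation}\label{eq:size}
0.99\leq g\leq1.01,\qquad0.9\,b\leq q_0,q_1\leq1.1\,b.
\end{equation}

\subsection{Two Expansions}

Write $p_1=P+D$ and $p_0=P-D$, where $P=gb$ and $D=gb\,u\cdot a$. All derivatives of $P$ and $D$ up to order two are $O(gb)$, and $\nabla P=gb\,(-u,\beta)$. Taylor's theorem gives
\begin{equation}\label{eq:exp1}
q_1-q_0=2gb\,\big[u\cdot(a-\e s)+O(\e^2)\big].
\end{equation}
Next, let $\Lambda(x,z)=q_1(x,z+\e)-q_0(x,z-\e)$ and $\bar s(z)=\frac12(s(z+\e)+s(z-\e))$. Then
\begin{equation}\label{eq:exp2}
\Lambda=2gb\,[\Phi+\mu+\rho],\qquad\text{where}\quad\mu=u\cdot(a-\e\bar s-\tilde a).
\end{equation}
The remainder satisfies $|\rho|\leq C\e^2$ if $\dist(z,L\Z)>\e$, and $|\rho|\leq C\e^2+C\e|\Phi|$ otherwise. Indeed, the only first-order term that is not displayed is $\e\,(s(z+\e)-s(z-\e))\cdot\nabla_xD$. It vanishes unless $z$ is within $\e$ of $L\Z$. For $|z|<\e$, it equals $2\e\,\partial_{x_2}D=O(\e|u_1|+\e^2)\,gb$, and there $|\Phi|=|u_1|\tilde a_1\geq c|u_1|$.

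The term $\mu$ vanishes when $\dist(z,L\Z)>2\e$. For $|z|\leq2\e$, we have $g=1$ and $\mu=u_2(z/2-\e\bar s_2)$, where $\bar s_2=\sgn(z)\one_{|z|>\e}$ a.e. Hence
\begin{equation}\label{eq:bump}
\int_{-2\e}^zg\mu=\frac{u_2}4\min\big(z^2,(2\e-|z|)^2\big)\qquad\text{for }|z|\leq2\e.
\end{equation}
The same formula holds around $z=L$, with $-u_1g(L)$ in place of $u_2$. In particular, $g\mu$ has integral zero across each of these intervals.

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $(U,V)$ be the safe pair of a pinned classifier $A$. Neither set meets the column $\{\|x\|_\infty\leq\e\}$. Define
\[
U_x=\{z:(x+\e s(z),z)\in U\},\qquad V_x=\{z:(x-\e s(z),z)\in V\}.
\]
Since $\|s(z)+s(z')\|_\infty\leq2$, every point of $U_x$ is more than $2\e$ from every point of $V_x$. By Fubini's theorem,
\[
\Acc(A)=\int\Big(\int_{U_x}q_1\,dz+\int_{V_x}q_0\,dz\Big)dx.
\]
Let $I_k=((k-\frac12)L,(k+\frac32)L)$. For each $x$ with nonzero coordinates, the windows $I_k$ with $x\in Q_{k+1}\cup Q_{k-1}$ tile the line. For $x\in Q_{k+1}$, put
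\[
J_k(x,z)=\int_{I_k\cap(-\infty,z-\e)}q_0(x,\cdot)+\int_{I_k\cap(z+\e,\infty)}q_1(x,\cdot).
\]
This is the value on $I_k$ of a single switch from label $-1$ to label $+1$ at height $z$. It is also the value of the opposite switch on the line through $-x\in Q_{k-1}$. Therefore
\[
\cJ=2\sum_k\int_{Q_{k+1}}J_k(x,\zeta_k(x))\,dx.
\]
By these symmetries, it suffices to consider $I=I_0$ and $x\in Q_1=\{x_1<0<x_2\}$. Write $J=J_0(x,\cdot)$ and $\zeta=\zeta_0(x)$. Restrict $U_x$ and $V_x$ to $I$, and let $v(x)$ be their value. We must show that
\begin{equation}\label{eq:goal}
\int_{Q_1}\big(v(x)-J(\zeta)\big)\,dx\leq C\e^4.
\end{equation}
Call $x$ \emph{central} if $\|x\|_\infty\leq2\e$. For central $x$, both $x+\e s_{-1}$ and $x-\e s_1$ lie in $[-\e,\e]^2$. So $U_x$ misses phase $-1$ and $V_x$ misses phase $1$. For all other $x$, we have $\|u\|_1\geq\e/2$.

\medskip\noindent\emph{Step 1: one switch is best.} We claim that $v(x)\leq J(z)$ for some $z\in[-L/2+\e,3L/2-\e]$, and that $z$ can be taken in $[-\e,L+\e]$ if $x$ is central.

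Let $M=\int_I\max(q_0,q_1)$. The function $u\cdot a$ has exactly one zero $z_0$ in $I$. This zero lies in $[0,L]$, and the sign changes there from negative to positive. By \eqref{eq:rotation} and compactness of the set of directions of $u$, we have $|u\cdot a(z)|\geq c|u||z-z_0|$ on $I$. By \eqref{eq:exp1}, the sign of $q_1-q_0$ differs from that of $z-z_0$ only on a set of length at most $C\min(1,\e+\e^2/|u|)$. On this set, $|q_1-q_0|\leq C(\e|u|+\e^2)b$. Together with \eqref{eq:size}, this gives
\[
J(z_0)\geq M-2.2\,\e b-C\e^2b\geq M-3\e b.
\]
There are three possibilities.
\begin{itemize}
\item There are three points that belong alternately to $U_x$ and $V_x$. Then two disjoint intervals of length $2\e$ meet neither set. So $v(x)\leq M-3.6\,\e b\leq J(z_0)$.
\item One of the sets is empty, or $U_x$ lies entirely below $V_x$. Then $V_x$ misses $(-L/2,-1)$ or $U_x$ misses $(L+1,3L/2)$. If $x$ is central, that interval meets neither set, and $v(x)\leq M-b$. Otherwise \eqref{eq:exp1} shows that, on that interval, the density of the missing class exceeds the other by at least $0.9\,m\|u\|_1b\geq0.45\,m\e b$. As $mL=100$, we get $v(x)\leq M-20\,\e b$. In both cases $v(x)\leq J(z_0)$.
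\item Both sets are nonempty and $V_x$ lies entirely below $U_x$. Then $v(x)\leq J(z)$ for every $z$ in the nonempty interval $[\sup V_x+\e,\inf U_x-\e]$. If $x$ is central, then $\sup V_x\leq L$ and $\inf U_x\geq0$, so this interval meets $[-\e,L+\e]$.
\end{itemize}

\noindent\emph{Step 2: the switch can be moved to $\zeta$.} Let $z$ be given by Step~1. We have $J'=-\Lambda$. Since $u_1<0<u_2$, formula \eqref{eq:bump} and its analogue at $L$ give $\int_\zeta^zg\mu\geq0$. Thus
\begin{equation}\label{eq:move}
J(\zeta)-J(z)\geq2b\int_\zeta^zg\,(\Phi+\rho).
\end{equation}
Let $T=[2\e,L-2\e]$. On $[-1,2\e]$ we have $\beta=0$ and $\tilde a_2\leq0\leq\tilde a_1$, so $\Phi\leq0$. If $x$ is not central, then on $[-L/2,-1]$ we have $\Phi\leq-\frac m3\|u\|_1+\gamma\e<0$. The opposite inequalities hold to the right of $T$. So, between $\zeta$ and $z$, the function $\Phi$ is non-positive to the left of $T$ and non-negative to the right of $T$. Since $\zeta$ minimizes $\Psi$ on $T$, it follows that $\int_\zeta^zg\Phi\geq0$.

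Fix a large constant $C_1$. If $|u|\leq C_1\e$, then $|\Phi|\leq C\e$ and $|\rho|\leq C\e^2$, so $J(z)-J(\zeta)\leq C\e^2b$. These lines fill an area $O(\e^2)$ and contribute $O(\e^4)$ to \eqref{eq:goal}.

Suppose that $|u|>C_1\e$. On $T$ we have $\Phi=u\cdot(a-\e s_0)+\e\beta$ and $u\cdot a'\geq0$. At a zero of $\Phi$ in $T$, we have $|u\cdot a|\leq C\e$, so \eqref{eq:rotation} gives $\partial_z\Phi\geq c|u|-C\e$. This is positive if $C_1$ is large enough. Hence $\Phi\leq0$ to the left of $\zeta$ and $\Phi\geq0$ to its right. Since $|\Phi|-|\rho|\geq\frac12|\Phi|-C\e^2$, inequality \eqref{eq:move} yields
\[
J(z)-J(\zeta)\leq C\e^2\,b\,\big|\{z'\in I:|\Phi(x,z')|\leq C\e^2\}\big|.
\]
For fixed $z'$, the function $\Phi$ is affine in $u$, with gradient of length $|\tilde a(z')|\geq c$. So $\{u\in(-1,1)^2:|\Phi|\leq C\e^2\}$ has area $O(\e^2)$. Since $b\,dx=du$, Fubini's theorem shows that these lines also contribute $O(\e^4)$. This proves \eqref{eq:goal}. Summing with the weights $g(kL)$ proves the lemma. \qed

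\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\delta=\e^{5/4}$. Let $T_k:\R^2\to\R^2$ replace each coordinate $x_j$ with $|x_j|\leq\delta$ by $\delta(s_k)_j$, and leave the other coordinates unchanged. Define $A^*$ by its slices,
\[
A^*_z=\{x:T_k(x)\in A^\circ_z\}\qquad\text{for $z$ in phase $k$}.
\]
By \eqref{eq:zeta}, the slice $A^\circ_z$ is upward closed for $\leq_k$ among points with nonzero coordinates. The map $T_k$ preserves this order and takes values among such points, so $A^*_z$ is $k$-increasing.

For $|z|<2\e$, the slice $A^*_z$ is the half-plane $\{x_1\geq-\delta\}$, which is increasing for both adjacent phases. The analogous statement holds at every multiple of $L$. Thus, if $z$ lies in phase $k$, all slices within $\e$ of $z$ are $k$-increasing. If $\{x\}\times[z-\e,z+\e]\subset A^*$, it follows that the cube of radius $\e$ centered at $(x+\e s_k,z)$ lies in $A^*$. Likewise, if this segment lies in the complement, so does the cube centered at $(x-\e s_k,z)$. Therefore
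\[
\Acc(A^*)\geq\int\val_x(A^*)\,dx.
\]
We compare this integral with $\cJ$. The lines with $|x_1|,|x_2|>\delta$ are unchanged.

\medskip\noindent\emph{The gain in the column.} If $\|x\|_\infty\leq\delta$, then $T_k(x)\in Q_k$ for every $k$, so the whole line lies in $A^*$. Consider the window $I_0$ and such an $x$ in $Q_1\cup Q_{-1}$, and let $M=\int_{I_0}\max(q_0,q_1)$. The reference set switches label in this window, so its value there is at most $M-1.8\,\e b$. By \eqref{eq:exp1}, the value of $A^*$ is $\int_{I_0}q_1\geq M-C(\delta+\e^2)b$. These lines fill an area $2\delta^2$, and $b=\frac14+o(1)$ on them. The gain is at least $\frac12\e\delta^2$. Over all windows, it is at least $\frac12S\e\delta^2$.

\medskip\noindent\emph{The loss in the strips.} On the remaining lines, $A^*$ has the same sequence of switches as $A^\circ$, at different heights. Consider $0<|x_1|\leq\delta<x_2$, together with the opposite line $-x$, and the heights $(-L,L)$. In $A^\circ$, both lines switch at the height $z^\circ(x)$, which is $\zeta_{-1}(x)$ if $x_1>0$ and $\zeta_0(x)$ if $x_1<0$. In $A^*$, the lines $x$ and $-x$ copy the lines $(\delta,x_2)$ and $(\delta,-x_2)$ of $A^\circ$. They therefore switch at
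\[
z^-=\zeta_{-1}(\delta,x_2)<0\qquad\text{and}\qquad z^+=\zeta_0(-\delta,x_2)>0,
\]
respectively. These two heights depend only on $x_2$, and $z^-\leq z^\circ\leq z^+$ by \eqref{eq:zeta}. The images of this configuration under the powers of $(x,z)\mapsto(\Theta x,z+L)$ account for every switch in the strips exactly once. All switches are at least $2\e$ from $L\Z$, so consecutive ones are at least $4\e$ apart and their effects add. The loss from this configuration is
\[
\mathcal L=\int_{|x_1|\leq\delta<x_2}\Big(\int_{z^\circ}^{z^-}\Lambda\,dz+\int_{z^\circ}^{z^+}\Lambda\,dz\Big)dx.
\]

Put $h=z^+-z^-$. We first show that
\begin{equation}\label{eq:width}
\int_{x_2>\delta}h\,du_2\leq6\e.
\end{equation}
On the line $(-\delta,x_2)$, we have
\[
\Phi\geq-m\delta+\tfrac m3u_2-\gamma\e\quad\text{on }[1,L-2\e],\qquad\Phi\geq-m\delta+cu_2(z-2\e)\quad\text{on }[2\e,1].
\]
Hence $z^+\leq2\e+C\delta/u_2$ when $u_2>3(\delta+\gamma\e/m)$. In all cases $z^+\leq L$. Since $3L\gamma/m=0.3$,
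\[
\int z^+\,du_2\leq2\e+0.3\,\e+3L\delta+C\delta\log(1/\delta)\leq3\e.
\]
The same argument applies to $-z^-$, which proves \eqref{eq:width}.

Now insert \eqref{eq:exp2} into $\mathcal L$. The term $\mu$ contributes nothing, by \eqref{eq:bump}. For $|z|\leq\e$ we have $|\Phi|\leq\delta$, so $|\rho|\leq C\e^2$ on all of $[z^-,z^+]$. Using $b\,dx=du$ and \eqref{eq:width},
\[
\mathcal L\leq2\int\big[\Psi(x,z^-)+\Psi(x,z^+)-2\Psi(x,z^\circ)\big]\,du+C\e^3\delta.
\]
Let $\Psi_0(z)=\Psi((0,x_2),z)$ and $\kappa=m\delta h$. For $|x_1|\leq\delta$ we have $|u_1|\leq\delta/2$, and so $|\Psi(x,z)-\Psi_0(z)|\leq\kappa$ on $[z^-,z^+]$. If $x_1>0$, then $z^\circ$ is a competitor in the minimization that defines $z^-$. Hence $\Psi_0(z^\circ)\geq\Psi_0(z^-)-2\kappa$. Similarly, $\Psi_0(z^\circ)\geq\Psi_0(z^+)-2\kappa$ if $x_1<0$. The bracket is therefore at most
\[
\sgn(x_1)\big(\Psi_0(z^+)-\Psi_0(z^-)\big)+8\kappa.
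\]
The first term is odd in $u_1$ and integrates to zero. The range of $u_1$ has length at most $\delta$, so
\[
\mathcal L\leq16\,m\delta^2\int h\,du_2+C\e^3\delta\leq96\,m\,\e\delta^2+C\e^3\delta\leq\tfrac14\e\delta^2.
\]
Summing with the weights $g(kL)$, the total loss in the strips is at most $\frac14S\e\delta^2$. The net gain is at least $\frac14S\e\delta^2=\frac14S\e^{7/2}$. \qed

\end{document}
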